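\documentclass[12pt, letterpaper]{article}

\usepackage{amsmath,amsfonts,amsthm}

\newcommand{\C}{\mathcal{C}}
\newcommand{\Z}{\mathbb{Z}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Bounds on MLDR Codes Without the MDS Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alderson gave Singleton-type upper bounds on the minimum Lee distance of a linear code of length $n$ and rank $K\ge2$ over $\Z_{p^t}$, $p$ prime. His proof depends on the MDS conjecture for prime fields, a theorem of Ball. We prove all the bounds of his main theorem by a short, self-contained argument, in which Ball's theorem is replaced by Wilson's congruence and an average of Lee distances over a box. The same argument shows that the bound which required Ball's theorem also holds whenever $4\le K\le n-4$, with no condition relating $n$ to $p$.
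\end{abstract}

\section{Introduction}

The Lee metric \cite{Lee} measures the distance between two residues along the cycle $\Z_q$, and suits channels on which a symbol is most often confused with its neighbours. A linear code over $\Z_q$ whose minimum Lee distance is largest for its length and rank is called an MLDR (Maximum Lee Distance with respect to Rank) code.

Upper bounds on this distance go back to the averaging arguments of Wyner and Graham \cite{WG} and of Chiang and Wolf \cite{CW}. Byrne and Weger \cite{BW} carried the latter bound over to all linear codes over $\Z_{p^t}$. Alderson \cite{Ald} then sharpened it for rank $K\ge2$, in four statements labelled (A)--(D). Three of these are elementary. Bound (B), which concerns lengths $n\ge\max\{K,p\}+2$, is not. It is deduced in \cite{Ald} from Ball's theorem \cite{Ball} that no linear MDS code over $\Z_p$ has such parameters.

Here we prove all four statements without Ball's theorem. The main observation is that MDS codes need not be excluded once $K$ and $n-K$ are both at least $4$, because in that range they obey bound (B) as well. For $p\ge11$ this comes from averaging over a box, and for $p=7$ from sphere packing. The cases that remain require only the $1\times1$ and $2\times2$ minors of a matrix. Alderson's theorem appears below as Theorem \ref{thm:main}, and the extension of (B) to $4\le K\le n-4$ as Corollary \ref{cor:new}.

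\section{Preliminaries}

Throughout, $p$ is a prime and $t\ge1$.

\subsection{Linear Codes Over $\Z_q$, $q=p^t$}

A linear code of length $n$ over $\Z_q$ is a submodule $\C\subseteq\Z_q^n$. It is a direct sum of nonzero cyclic groups, and the number $K$ of summands is its \emph{rank}. The Hamming weight $w_H(c)$ is the number of nonzero entries of $c$.

When $t=1$ the rank is the dimension. We then denote it by $k$, call $\C$ an $[n,k]_p$ code, and always write
\[
r=n-k .
\]
Such a code has $p^r$ cosets in $\Z_p^n$. After a permutation of coordinates it has a generator matrix $[\,I_k\mid M\,]$, where $M$ is a $k\times r$ matrix.

\subsection{Lee Weight}

The Lee weight of $a\in\Z_q=\{0,\dots,q-1\}$ is $w_L(a)=\min\{a,q-a\}$, and that of a vector is the sum over its entries. We write $d_L(\C)$ for the least Lee weight of a nonzero codeword. For $1\le K\le n$, the largest value of $d_L(\C)$ among linear codes of length $n$ and rank $K$ over $\Z_q$ is denoted by $\Phi(n,K,q)$.

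Let $\mu_p$ be the mean Lee weight of the nonzero elements of $\Z_p$, and let $\nu_p$ be the mean over all elements. Thus
\[
\mu_2=1,\qquad \mu_p=\frac{p+1}{4}\quad(p\text{ odd}),\qquad \nu_p=\frac{p-1}{p}\,\mu_p .
\]

\subsection{Two Established Bounds}

As in \cite{Ald}, we start from two standard facts; see also \cite{CW,BW}.

\begin{lemma}\label{lem:multiples}
If $u$ is a nonzero word of an $[n,k]_p$ code $\C$, then $d_L(\C)\le\mu_p\,w_H(u)$.
\end{lemma}

\begin{proof}
As $\lambda$ runs through the nonzero elements of $\Z_p$, so does each nonzero entry of $\lambda u$. The mean of $w_L(\lambda u)$ is therefore $\mu_p\,w_H(u)$.
\end{proof}

\begin{lemma}\label{lem:socle}
For $1\le K\le n$ we have $\Phi(n,K,p^t)\le p^{t-1}\Phi(n,K,p)$.
\end{lemma}

\begin{proof}
In a code of rank $K$, the words annihilated by $p$ form a subgroup of order $p^K$. They are therefore the vectors $p^{t-1}c$, where $c$ runs through some $[n,K]_p$ code. The map $c\mapsto p^{t-1}c$ from $\Z_p^n$ to $\Z_{p^t}^n$ multiplies Lee weights by $p^{t-1}$.
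\end{proof}

\section{Proof of the Bounds}

\subsection{Codes Over $\Z_p$, $p$ Prime}

Bounds (A) and (C) involve only two rows of a generator matrix. The next lemma is a condensed form of Alderson's arguments for them.

\begin{lemma}\label{lem:tworows}
Let $\C$ be an $[n,k]_p$ code with $k\ge2$.
\begin{enumerate}
\item[(i)] $d_L(\C)\le\mu_p\left(r+1-\left\lfloor\frac{r+1}{p+1}\right\rfloor\right)$.
\item[(ii)] If $r\le p-1$, then $d_L(\C)\le\nu_p(r+1)+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g_1,g_2$ be the first two rows of $[\,I_k\mid M\,]$. The $p+1$ nonzero words $g_2$ and $g_1+\lambda g_2$, $\lambda\in\Z_p$, are supported on the first two and the last $r$ positions.

(i) In each of these $r+2$ positions at least one of the $p+1$ words vanishes. Hence some word vanishes in at least $\lceil\frac{r+2}{p+1}\rceil=1+\lfloor\frac{r+1}{p+1}\rfloor$ of them. Apply Lemma \ref{lem:multiples} to this word.

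(ii) If $w_H(g_2)\le r$, then $d_L(\C)\le\mu_pr\le\nu_p(r+1)$, by Lemma \ref{lem:multiples} and $r\le p-1$. Otherwise $w_H(g_2)=r+1$. As $\lambda$ varies, the first entry of $g_1+\lambda g_2$ stays equal to $1$, while each entry in the support of $g_2$ runs through $\Z_p$. These words have mean Lee weight $1+\nu_p(r+1)$.
\end{proof}

We turn to (B), which over $\Z_p$ reads $d_L(\C)\le\mu_pr$. By Lemma \ref{lem:multiples}, it holds as soon as some nonzero word has Hamming weight at most $r$. This disposes of small $k$ and small $r$, through the following matrix form of classical bounds of Bush \cite{Bush} and Bose \cite{Bose}. The device of multiplying ratios is familiar from Segre \cite{Segre}.

\begin{lemma}\label{lem:ratios}
Let $\C$ be an $[n,k]_p$ code with $k,r\ge2$ and $n\ge p+2$. If every nonzero codeword has Hamming weight greater than $r$, then $k$ and $r$ both lie in the interval $[4,\,p-2]$.
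\end{lemma}

\begin{proof}
A zero entry of $M$ would give a row of $[\,I_k\mid M\,]$ of Hamming weight at most $1+(r-1)$. A singular $2\times2$ submatrix of $M$ would give a nonzero combination of two rows of Hamming weight at most $2+(r-2)$. So neither occurs.

It follows that for any two rows $x,y$ of $M$, the $r$ ratios $x_i/y_i$ are nonzero and distinct. Thus $r\le p-1$, and the same argument on columns gives $k\le p-1$. Since $k+r\ge p+2$, we obtain $k,r\ge3$, and in particular $p$ is odd.

Suppose that $r=p-1$, and take three rows $x,y,z$ of $M$. The ratios of any two of them exhaust the nonzero residues, whose product is $-1$ by Wilson's congruence. Then
\[
1=\prod_i\frac{x_i}{y_i}\;\prod_i\frac{y_i}{z_i}\;\prod_i\frac{z_i}{x_i}=(-1)^3
\]
in $\Z_p$, a contradiction. Hence $r\le p-2$, and likewise $k\le p-2$. Using $k+r\ge p+2$ again, we get $k,r\ge4$.
\end{proof}

For the remaining range we work directly in the Lee metric. Define the \emph{mean distance} of a nonempty set $X\subseteq\Z_p^n$ by
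\[
\delta(X)=\frac{1}{|X|^2}\sum_{x,y\in X}w_L(x-y).
\]
The next lemma is a version of the Elias argument, which is usually applied to a ball; see \cite{Ber,Ast} for the Lee metric. Its proof uses the standard expression of the cycle metric as a sum of cuts \cite{DL}.

\begin{lemma}\label{lem:mean}
Let $p$ be odd and let $\C$ be an $[n,k]_p$ code with $k\ge1$. If $B\subseteq\Z_p^n$ and $|B|\ge p^{r+1}$, then
\[
d_L(\C)\le\frac{p}{p-1}\,\delta(B).
\]
\end{lemma}

\begin{proof}
Let $H$ range over the $p$ translates of $\{1,\dots,\frac{p-1}{2}\}$ in $\Z_p$. For $a,b\in\Z_p$, exactly $w_L(a-b)$ of these translates contain $a$ but not $b$. Consequently
\[
\delta(X)=\sum_{i=1}^n\sum_H\theta_{i,H}(X)\bigl(1-\theta_{i,H}(X)\bigr),
\]
where $\theta_{i,H}(X)$ is the proportion of vectors $x\in X$ with $x_i\in H$.

The cosets of $\C$ cut $B$ into nonempty parts $X_1,\dots,X_m$, where $m\le p^r\le|B|/p$. Each $\theta_{i,H}(B)$ is the average of the numbers $\theta_{i,H}(X_j)$ with weights $|X_j|/|B|$, and the function $\theta(1-\theta)$ is concave. Moreover, distinct vectors in one part are at Lee distance at least $d_L(\C)$. Therefore
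\[
\delta(B)\ge\sum_{j=1}^m\frac{|X_j|}{|B|}\,\delta(X_j)
\ge\sum_{j=1}^m\frac{|X_j|-1}{|B|}\,d_L(\C)
\ge\Bigl(1-\frac1p\Bigr)d_L(\C).\qedhere
\]
\end{proof}

We shall take $B$ to be a box. Mean distance is additive over Cartesian products. For an interval $J_s=\{0,\dots,s-1\}\subseteq\Z_p$, and for $\Z_p$ itself, we have
\begin{equation}\label{eq:interval}
\delta(J_s)\le\frac{2}{s^2}\sum_{i=1}^{s-1}i(s-i)=\frac13\Bigl(s-\frac1s\Bigr),
\qquad \delta(\Z_p)=\nu_p .
\end{equation}
So eight coordinates, each confined to a third of $\Z_p$, contribute about $8p/9$, whereas four unrestricted coordinates contribute about $p$. This saving is what replaces Ball's theorem.

\begin{lemma}\label{lem:box}
If $\C$ is an $[n,k]_p$ code with $k\ge4$ and $4\le r\le p-2$, then $d_L(\C)\le\mu_pr$.
\end{lemma}

\begin{proof}
The hypotheses give $p\ge7$. We use only vectors supported on the first $r+4$ positions, and omit the other entries.

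Suppose that $p\ge13$. Put $s=\lceil p/3\rceil\ge5$ and
\[
B=J_s^{\,8}\times\Z_p^{\,r-4}.
\]
We have $s^8\ge p^5$: for $p\ge19$ because $p^3>3^8$, and otherwise because $5^8>13^5$ and $6^8>17^5$. Hence $|B|\ge p^{r+1}$. By (\ref{eq:interval}),
\[
8\,\delta(J_s)\le3s-\frac13\Bigl(s+\frac8s\Bigr)\le p+2-\frac{11}{5}<p-\frac1p=4\nu_p .
\]
Thus $\delta(B)\le\nu_pr$, and Lemma \ref{lem:mean} gives $d_L(\C)\le\mu_pr$.

For $p=11$ take $B=J_4^{\,7}\times\Z_{11}^{\,r-3}$, which is large enough since $4^7>11^4$. Lemma \ref{lem:mean} gives $d_L(\C)\le\frac{11}{10}\cdot\frac{35}{4}+3(r-3)=3r+\frac58$. As $d_L(\C)$ is an integer, it is at most $3r=\mu_{11}r$.

For $p=7$ we have $r\in\{4,5\}$, and we use sphere packing, with the count of Golomb and Welch \cite{GW}. There are $\binom ri$ lists of $i$ positive integers with sum at most $r$, and for $i\ge3$ their terms are at most $3$. Choosing positions and signs, we obtain
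\[
\sum_{i=3}^{r}2^i\binom{r+4}{i}\binom ri=
\begin{cases}
2912>7^4&\text{if }r=4,\\
20832>7^5&\text{if }r=5
\end{cases}
\]
distinct vectors of Lee weight at most $r$. Two of them lie in one coset of $\C$, so $d_L(\C)\le2r=\mu_7r$.
\end{proof}

\subsection{Codes Over $\Z_q$, $q=p^t$}

The main theorem of \cite{Ald} now follows.

\begin{theorem}[Alderson \cite{Ald}]\label{thm:main}
Let $p$ be prime, $t\ge1$ and $K\ge2$.
\begin{itemize}
\item[] For all $n\ge K$,
\begin{equation}\tag{A}
\Phi(n,K,p^t)\le p^{t-1}\left\lfloor\mu_p\left(n-K+1-\left\lfloor\frac{n-K+1}{p+1}\right\rfloor\right)\right\rfloor .
\end{equation}
\item[] For $K\ge p$ and $n>K+1$, and also for $K\le p$ and $n>p+1$,
\begin{equation}\tag{B}
\Phi(n,K,p^t)\le p^{t-1}\left\lfloor\mu_p(n-K)\right\rfloor .
\end{equation}
\item[] For $K+1\le n\le p+1$,
\begin{equation}\tag{C}
\Phi(n,K,p^t)\le p^{t-1}\left\lfloor\mu_p(n-K+1)\cdot\frac{p-1}{p}+1\right\rfloor .
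\end{equation}
\item[] For $n=K$,
\begin{equation}\tag{D}
\Phi(K,K,p^t)=p^{t-1}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:socle}, it suffices to prove the upper bounds for an $[n,k]_p$ code $\C$ with $k=K$. The outer floors may be ignored, since $d_L(\C)$ is an integer.

Bound (A) is Lemma \ref{lem:tworows}(i). In (C) we have $r\le p-1$, so Lemma \ref{lem:tworows}(ii) applies.

Either hypothesis of (B) gives $r\ge2$ and $n\ge p+2$. If some nonzero codeword has Hamming weight at most $r$, apply Lemma \ref{lem:multiples}. Otherwise Lemma \ref{lem:ratios} gives $k\ge4$ and $4\le r\le p-2$, and Lemma \ref{lem:box} applies.

In (D) we have $\C=\Z_p^K$ and $d_L(\C)=1$, which gives the upper bound. The code $p^{t-1}\Z_{p^t}^K$ has rank $K$ and attains it.
\end{proof}

Lemma \ref{lem:box} does not require $n\ge p+2$, so we have proved somewhat more.

\begin{corollary}\label{cor:new}
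Let $p$ be prime and $t\ge1$. If $4\le K\le n-4$, then
\[
\Phi(n,K,p^t)\le p^{t-1}\left\lfloor\mu_p(n-K)\right\rfloor .
\]
\end{corollary}

\begin{proof}
For $n\ge p+2$ this is (B). For $n\le p+1$ we have $4\le n-K\le p-3$, and Lemmas \ref{lem:socle} and \ref{lem:box} apply.
\end{proof}

\section{Comparison With Earlier Work}

\subsection*{The Proofs}

The reduction to $\Z_p$ and the arguments for (A), (C) and (D) are in substance those of \cite{Ald}. The simplification lies in (B). There, \cite{Ald} invokes Ball's theorem: for $2\le k\le p$, any $p+2$ vectors of $\Z_p^k$ include $k$ that are linearly dependent.

Ball's proof \cite{Ball} has been simplified by Ball and De Beule \cite{BDB}, Chowdhury \cite{Cho}, and Ball and Lavrauw \cite{BL}. These proofs combine Segre's lemma of tangents with polynomial interpolation to obtain identities among products of $k\times k$ determinants, and then show that the resulting system is inconsistent. In recent work on the MDS conjecture, Chen, Huang and Zhang \cite{CHZ} derive these identities in closed form by partial fractions, and Chen, Huang, Wu and Zhang \cite{CHWZ} give a proof of the conjecture over every finite field. The closed form can replace the lemma of tangents in the prime case, but the determinant identities and the analysis of the system are still needed.

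The proof above uses none of this. It involves no polynomial interpolation, no dual codes and no minors of order greater than two. Its tools are classical; the new step is Lemma \ref{lem:box}, which covers every case that Lemma \ref{lem:ratios} leaves open. The cost is the explicit arithmetic in that lemma for $p=7,11,13,17$. The argument does not reprove Ball's theorem.

\subsection*{The Bounds}

When $4\le K\le n-4$ and $n\le p+1$, MDS codes over $\Z_p$ exist, so Corollary \ref{cor:new} cannot be reached by excluding them. In this range $\mu_p(n-K)\le\nu_p(n-K+1)$, and the corollary therefore improves on (C) by at least $p^{t-1}$. Table \ref{tab} gives some values.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
$(n,K,p^t)$ & Thm.~\ref{thm:main} (A) & Thm.~\ref{thm:main} (C) & Cor.~\ref{cor:new}\\
\hline
$(8,4,7)$ & 10 & 9 & 8\\
$(12,6,11)$ & 21 & 20 & 18\\
$(24,4,37)$ & 199 & 195 & 190\\
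$(14,7,13^2)$ & 364 & 338 & 312\\
\hline
\end{tabular}
\caption{Upper bounds on $\Phi(n,K,p^t)$ for some lengths $n\le p+1$.}\label{tab}
\end{table}

\section{Conclusion and Questions}

Alderson's bounds on MLDR codes of rank $K\ge2$ follow from elementary counting and averaging, and bound (B) holds also for $4\le K\le n-4$. Some restriction in (B) is necessary: \cite{Ald} exhibits a $[5,2]_5$ code of minimum Lee distance $5$, whereas $\lfloor3\mu_5\rfloor=4$. By the results above, any exception with $2\le K<n$ has $n\le p+1$ and $\min\{K,n-K\}\le3$. Which parameters are exceptional, and do they involve only finitely many primes?

\end{document}
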